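# On Learning Boolean Functions with False Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns learning from positive examples when the learned function may accept a limited number of negative points. Natarajan identified the boolean families that are learnable when this number is zero. For every number $B$, a dimension $s_B$ is developed and shown to identify the families that are learnable with at most $B$ false positives. It is shown that $O(((B+1)s_B+\log(1/\delta))/\varepsilon)$ examples suffice for error $\varepsilon$ and confidence $1-\delta$, and that this bound is optimal in all four parameters. Exponentially large $B$ is then treated. Finally, for proper learning with two-sided error, the optimal number of examples is determined to within a constant factor, and the worst-case number of random bits to within an additive constant.

## 1. Introduction

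A learner that sees only positive examples is never told that it has generalized too far. The framework of (Valiant, 1984) responds by forbidding false positives altogether. The main theorem of (Natarajan, 1986) identifies the boolean families that can be learned under this rule from polynomially many positive examples, the output being a member of the family. They are the well-ordered families of polynomial dimension. (Shvaytser, 1990) and (Kivinen, 1995) treat arbitrary outputs. Following (Auer and Ortner, 2007), the work of (Darnstädt, 2015) and (Hanneke, 2016, 2024) gives the optimal number of examples, $\Theta((s_0+\log(1/\delta))/\varepsilon)$, where $s_0$ is the star number centered at the all-positive function. (Hanneke, Mehrotra, Velegkas and Zampetakis, 2026) add membership queries, still without false positives.

We extend the characterization, together with its optimal bound, from zero false positives to any prescribed number $B$. We define a dimension $s_B$ and show that a family is learnable with $B$ false positives exactly when $s_B$ is finite. A deterministic learner then needs only

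$$O\left(\frac{(B+1)s_B+\log(1/\delta)}{\varepsilon}\right)$$

examples and never exceeds $B$. This is our main result. For each fixed $B$ the bound is tight for every family of dimension at least three, and the dependence on $B$ is tight in the worst case. Natarajan's theorem and the bound of Darnstädt and Hanneke correspond to $B=0$. Already $B=1$ admits families that are exponentially far from every family covered by those results.

Finitely many anomalies are a classical allowance in inductive inference (Case and Smith, 1983), but we know of no earlier characterization for the present problem. Two ingredients of our proof have precedents. (Goldwasser, Kalai, Kalai and Montasser, 2020) and (Lee, Mehrotra and Zampetakis, 2025) shrink a hypothesis for as long as some consistent function removes enough from it. The analysis by successive halving of the error region follows (Hanneke, 2016). The new steps are the bounds in terms of $s_B$ and the treatment of error regions that are no longer nested.

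We then consider two larger relaxations. When $B$ is exponential, $s_B$ and a covering number together determine the attainable $B$ to within a constant factor. For proper learning with two-sided error, (Ben-David, Mansouri, Mehrotra and Zampetakis, 2026) characterize the learnable families and ask for the optimal rates and the exact number of random bits. In terms of the Vapnik-Chervonenkis dimension $d$, their bounds are $\tilde O((d+\log(1/\delta))/\varepsilon)$ examples and $\tilde O(d+\log(1/(\varepsilon\delta)))$ bits. We remove the hidden factors from the first bound, and show that the worst-case value of the second is $\log_2(d/(\varepsilon\delta))\pm O(1)$.

## 2. Preliminaries

Let $X$ be a finite or countable set of points. A function from $X$ to $\{0,1\}$ is identified with the set of points that satisfy it. A *family* $F$ is a nonempty set of functions. For $S\subseteq X$ we write $F_S=\{f\in F:S\subseteq f\}$, and call $S$ *consistent* if $F_S$ is nonempty. A *boolean family* is a sequence of families $F_n$ on $X=\{0,1\}^n$.

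A learner knows $F$ and two parameters $\varepsilon,\delta\in(0,1/2]$. It does not know the target $f\in F$ or the distribution $P$ on $X$, where $P(f)>0$. It receives independent *examples* from $P$ conditioned on $f$, may toss coins, and outputs a set $g\subseteq X$. It is *proper* if its output is always in $F$. Running time is not restricted. The letters $c$ and $C$, and all implied constants, are positive and absolute unless stated otherwise.

A finite set $W$ is *shattered* by a family $G$ if every subset of $W$ has the form $W\cap g$ with $g\in G$. The Vapnik-Chervonenkis dimension $d_{vc}(G)$ is the supremum of the sizes of shattered sets. We use the following standard facts, in which $d_{vc}(G)\le v$ and $u$ points are drawn independently from a distribution $Q$.

(F1) If $u\ge C(v\ln(2/\alpha)+\ln(2/\delta))/\alpha$, then with probability at least $1-\delta$ every $g\in G$ containing all the points has $Q(g)\ge1-\alpha$. For finite $G$, $u\ge(\ln|G|+\ln(1/\delta))/\alpha$ also suffices (Blumer, Ehrenfeucht, Haussler and Warmuth, 1989).

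(F2) The members of $G$ have at most $(u+1)^v$ distinct intersections with any set of $u$ points (Sauer, 1972).

(F3) If $u\ge2/\alpha^2$, the probability that the observed frequency of some $g\in G$ differs from $Q(g)$ by more than $\alpha$ is at most $4(2u+1)^ve^{-\alpha^2u/8}$ (Vapnik and Chervonenkis, 1971).

## 3. Learning with Few False Positives

Let $B\ge0$ be an integer. We say that a learner learns $F$ with *budget* $B$ if, for every $f$ and $P$, with probability at least $1-\delta$ its output satisfies both

(a) $|g\setminus f|\le B$, and

(b) $P(f\setminus g)\le\varepsilon$.

Let $m_B(F,\varepsilon,\delta)$ be the least number of examples with which this can be done. The family is *learnable* with budget $B$ if this number is finite for all $\varepsilon$ and $\delta$. A boolean family is *polynomially learnable* with budget $B(n)$ if the number is bounded by a polynomial in $n$, $1/\varepsilon$ and $1/\delta$. Budget zero is one-sided error.

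One way to obtain a family learnable with budget $B$ is to take a family learnable with one-sided error and delete up to $B$ points from each member. We first show that this is far from the only way.

Let $n$ be a multiple of three and $q=2^{n/3}$. The plane over the field of $q$ elements has $q^2$ points and $q^2$ non-vertical lines. Identify $\{0,1\}^n$ with the $q^3$ pairs $(\ell,a)$, where $\ell$ is such a line and $a\in\ell$. Let $L_n$ consist of the functions

$$f_z=\{(\ell,a): z\in\ell,\ a\ne z\},$$

one for each point $z$ of the plane.

**Theorem 1:** The family $L_n$ is polynomially learnable with budget one.

**Proof:** If the examples involve two distinct lines, these meet in $z$, and we output $f_z$. Otherwise they involve a single line $\ell$, and we output all pairs $(\ell,a)$. Of these only $(\ell,z)$ is negative. The output contains the examples and is one of at most $2q^2$ sets, so (F1) applies. □

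**Theorem 2:** Let $q\ge8$, and suppose that every member of $L_n$ differs from some member of a family $G$ in at most $q/2$ points. Then $m_0(G,1/8,1/8)\ge cq$.

**Proof:** Let $g_z\in G$ be within distance $q/2$ of $f_z$. Say that $z\in\ell$ is *spoiled* on $\ell$ if $g_z$ and $f_z$ differ at some pair $(\ell,a)$. Each $z$ is spoiled on at most $q/2$ lines. There are as many lines as points, so some line $\ell$ has at least $q/2$ unspoiled points. For each of these, $g_z$ omits $(\ell,z)$ and contains every other pair $(\ell,a)$. Proposition 4 below, with $b=B=0$, now gives the bound. □

We now identify the learnable families for every budget. Some definitions are needed.

A *$B$-star* of size $t$ in $F$ consists of functions $f_1,\dots,f_t\in F$ and *blocks* $D_1,\dots,D_t$ of $B+1$ points each, such that

$$D_i\cap f_i=\emptyset,\qquad D_i\subseteq f_j\quad\text{for all } j\ne i.$$

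The blocks are necessarily disjoint. The *$B$-dimension* $s_B(F)$ is the supremum of the sizes of the $B$-stars in $F$, and is zero if there are none. For $B=0$ it is the centered star number of (Hanneke, 2024).

A set $g$ is *safe* for a consistent set $S$ if $|g\setminus f|\le B$ for every $f\in F_S$.

For a family $G$, let $I_k(G)$ consist of the sets that agree, on each finite subset of $X$, with some intersection of at most $k$ members of $G$. The empty intersection is $X$. When $X$ is finite, $I_k(G)$ is simply the family of these intersections.

In the next three propositions, $s=s_B(F)$ is finite.

**Proposition 1:** For every consistent set $S$ there is a set $H(S)\in I_s(F_S)$ that is safe for $S$. In particular, $H(S)$ contains $S$.

**Proof:** Let $Y\subseteq X$ be finite. Choose $f_1,\dots,f_k\in F_S$, with $k\ge0$, to minimize the nonnegative integer

$$|Y\cap f_1\cap\dots\cap f_k|+Bk.$$

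Among the minimizers take one with $k$ least, and put $g=f_1\cap\dots\cap f_k$.

Adding a function $f\in F_S$ to the list cannot lower the value, so $|(Y\cap g)\setminus f|\le B$. Removing $f_i$ must raise the value, so more than $B$ points lie outside $f_i$ and inside all the other $f_j$. The list therefore forms a $B$-star, and $k\le s$.

If $X$ is finite, take $Y=X$. Otherwise take an increasing sequence of finite sets $Y$ with union $X$. The corresponding sets $g$ have a pointwise convergent subsequence, and we let $H(S)$ be its limit. It belongs to $I_s(F_S)$. If $H(S)\setminus f$ contained $B+1$ points for some $f\in F_S$, so would $(Y\cap g)\setminus f$ far enough along the subsequence, which is impossible. □

The next proposition extends the bound on spanning sets in (Natarajan, 1986) and (Helmbold, Sloan and Warmuth, 1990). For $B=0$ one takes a minimal spanning set and observes that it is a star. For $B>0$ minimality gives only one private point per function, and the blocks have to be chosen in a particular order.

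**Proposition 2:** Every finite set $W\subseteq X$ has a subset $T$ of at most $(B+1)s$ points such that every $f\in F_T$ omits at most $B$ points of $W$.

**Proof:** Order $W$ linearly. If $f$ omits more than $B$ points of $W$, let $D(f)$ be the $B+1$ largest of these points, and let $a(f)$ be the smallest point of $D(f)$.

Start with $T=\emptyset$. Call $f$ a *candidate* if it contains the current $T$ and omits more than $B$ points of $W$. At step $i$, if there is a candidate, choose one, $f_i$, with $a(f_i)$ smallest, and add $D_i=D(f_i)$ to $T$.

Let $i<j$. Since $f_j$ is a candidate at step $j$, it contains $D_i$. Hence $D_i$ and $D_j$ are disjoint. The function $f_j$ was also a candidate at step $i$, so $a(f_j)\ge a(f_i)$. Thus every point of $D_j$ is at least $a(f_i)$ and lies outside $D_i$. But among the points of $W$ that are at least $a(f_i)$, the function $f_i$ omits only those of $D_i$. Hence $D_j\subseteq f_i$.

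The chosen functions and blocks form a $B$-star. The process therefore stops within $s$ steps, and then no candidate remains. □

**Proposition 3:** $d_{vc}(I_k(F))\le(B+1)s+Bk$.

**Proof:** Let $W$ be shattered, and take $T$ from Proposition 2. Then $T=W\cap f_1\cap\dots\cap f_r$ for some $f_i\in F$ and $r\le k$. Each $f_i$ contains $T$, and so omits at most $B$ points of $W$. Hence $|W\setminus T|\le Bk$. □

The general bound for $k$-fold intersections has order $d_{vc}(F)\,k\log k$, and its logarithm cannot be removed (Eisenstat and Angluin, 2007). Proposition 3 avoids both the product and the logarithm.

**Proposition 4:** Let $b\ge B$ and $\rho=1-B/(b+1)$. If $F$ has a $b$-star of size $t\ge3$, then for $\varepsilon\le\rho/4$ and $\delta\le1/8$,

$$m_B(F,\varepsilon,\delta)\ge c\rho\,\frac{t+\ln(1/\delta)}{\varepsilon}.$$

**Proof:** Consider a learner that uses $m$ examples. Fix $x_0\in D_{t-1}$ and $1\le r\le t-2$, and let $p=2\varepsilon/(\rho r)$. Let $P$ spread mass $p$ uniformly over each of $D_1,\dots,D_r$, and give the remaining mass, at least $1/2$, to $x_0$. Take the target to be $f_t$, which contains the support of $P$. Say that a block is *cut* if the output omits at least a fraction $\rho$ of it.

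Let $i\le r$. With probability $(1-p)^m$ no example falls in $D_i$. Given this event, the examples are independent draws from a distribution supported in $f_i$. The guarantee for the target $f_i$ then says that, with probability at least $1-\delta$, the output contains at most $B$ points of $D_i$. Hence

$$\Pr[D_i\text{ is cut}]\ge(1-p)^m(1-\delta).$$

If more than $r/2$ of these blocks are cut, the error exceeds $\rho pr/2=\varepsilon$. This has probability at most $\delta$.

Take $r=t-2$. The expected fraction of cut blocks is at most $(1+\delta)/2$, so

$$1-mp\le(1-p)^m\le\frac{1+\delta}{2(1-\delta)}\le\frac9{14}.$$

This gives $m\ge5\rho(t-2)/(28\varepsilon)$.

Now take $r=1$. Then $(1-p)^m(1-\delta)\le\delta$. Since $p\le1/2$ we have $1-p\ge e^{-2p}$, and so $m\ge\rho\ln((1-\delta)/\delta)/(4\varepsilon)$. The two bounds together give the result. □

**Theorem 3:** A family $F$ is learnable with budget $B$ if and only if $s=s_B(F)$ is finite. In that case

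$$m_B(F,\varepsilon,\delta)\le C\,\frac{(B+1)s+\ln(1/\delta)}{\varepsilon},$$

and this is achieved by a deterministic learner that never exceeds the budget. If $s\ge3$, $\varepsilon\le1/(4(B+1))$ and $\delta\le1/8$, then

$$m_B(F,\varepsilon,\delta)\ge c\,\frac{s+\ln(1/\delta)}{(B+1)\varepsilon}.$$

**Proof:** (only if) Proposition 4 with $b=B$ gives the lower bound. It also shows that no finite number of examples suffices when there are arbitrarily large $B$-stars.

(if) Fix a choice of $H(S)$ for every finite consistent $S$. Put $J=\lceil\log_2(1/\varepsilon)\rceil$, and for $1\le j\le J$ put

$$\delta_j=2^{j-J-1}\delta,\qquad u_j=\left\lceil C_1\big((2B+1)s+\ln(1/\delta_j)\big)\right\rceil,$$

where $C_1$ is a sufficiently large absolute constant.

**Algorithm 1**

(1) Set $S_0=\emptyset$ and $g_0=H(\emptyset)$.

(2) For $j=1,\dots,J$, draw two batches $R_j$ and $R'_j$ of $2^{j+2}u_j$ examples each, and set

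$$h_j=H(S_{j-1}\cup R_j),\qquad g_j=h_j\cup R'_j,\qquad S_j=S_{j-1}\cup R_j\cup R'_j.$$

(3) Output $g_J$.

Every member of $F_{S_j}$ contains $R'_j$ and omits at most $B$ points of $h_j$. So $g_j$ is safe for $S_j$, and the budget is never exceeded.

Let $Q$ be the distribution of the examples. We show by induction that $Q(X\setminus g_j)\le2^{-j}$, with step $j$ failing with probability at most $\delta_j$. The case $j=0$ is trivial. Condition on the first $j-1$ steps, write $E=X\setminus g_{j-1}$, and suppose that $Q(E)\le2^{-j+1}$. Let $Z=g_{j-1}\setminus h_j$ be the set of points that were accepted before and are now withdrawn. Then

$$X\setminus g_j\subseteq(E\setminus h_j)\cup(Z\setminus R'_j).$$

We bound the mass of each part by $2^{-j-1}$.

For the first part we may assume that $Q(E)>2^{-j-1}$. The expected number of examples of $R_j$ in $E$ then exceeds $2u_j$. By the Chernoff bound there are at least $u_j$ of them, except with probability $e^{-u_j/4}\le\delta_j/3$. Given their positions in the batch, they are independent draws from $Q$ conditioned on $E$. The set $h_j$ contains all of them, and belongs to $I_s(F)$. By Proposition 3, $d_{vc}(I_s(F))\le(2B+1)s$. So (F1) with $\alpha=1/4$ gives

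$$Q(E\setminus h_j)\le Q(E)/4\le2^{-j-1},$$

except with a further probability $\delta_j/3$.

For the second part, let $Y$ be any finite subset of $Z$. Since $h_j\in I_s(F_{S_{j-1}})$ and $h_j\cap Y=\emptyset$, there are at most $s$ members of $F_{S_{j-1}}$ that between them omit all of $Y$. Each omits at most $B$ points of $g_{j-1}$, because $g_{j-1}$ is safe for $S_{j-1}$. Hence $|Y|\le Bs$, and therefore $|Z|\le Bs$.

Moreover, $Z$ is determined without reference to $R'_j$. The probability that $R'_j$ avoids some subset of $Z$ of mass greater than $2^{-j-1}$ is thus at most

$$2^{Bs}\exp(-2^{-j-1}\cdot2^{j+2}u_j)=2^{Bs}e^{-2u_j}\le\delta_j/3.$$

This finishes the induction. Since $\sum_j\delta_j<\delta$, with probability at least $1-\delta$ we have $P(f\setminus g_J)\le Q(X\setminus g_J)\le\varepsilon$. The number of examples is

$$\sum_{j=1}^J2^{j+3}u_j=O\Big(\sum_{j=1}^J2^j\big((B+1)s+\ln(1/\delta)+J-j+1\big)\Big),$$

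which has the stated order because $2^J<2/\varepsilon$. □

**Corollary:** Let $B(n)$ be polynomially bounded. A boolean family is polynomially learnable with budget $B(n)$ if and only if $s_{B(n)}(F_n)$ is polynomially bounded.

For fixed $B$, the two bounds of Theorem 3 agree to within a constant factor. The following example shows that the dependence on $B$ in each is unavoidable.

**Example 1:** Let $s\ge6$, and let $X$ be divided into $s$ blocks of $B+1$ points. Let $F$ consist of all subsets of $X$, and let $G$ consist of the complements of the blocks. Both families have $B$-dimension $s$.

**Claim 1:** For $\varepsilon,\delta\le1/8$, $m_B(F,\varepsilon,\delta)\ge c((B+1)s+\ln(1/\delta))/\varepsilon$.

**Proof:** The family has a $2B$-star of size three, so Proposition 4 supplies the term $\ln(1/\delta)/\varepsilon$.

For the other term, fix $x_0\in X$ and choose a uniformly random set $D$ of $2B+1$ other points. Let $A=X\setminus(D\cup\{x_0\})$, so that $|A|=(B+1)(s-2)$. Take the target $X\setminus D$. Let $P$ spread mass $8\varepsilon$ uniformly over $A$ and give the rest to $x_0$. Choose $x\in A$ and $y\in D$ uniformly. The output $g$ of a learner with $m$ examples satisfies

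$$\Pr[x\notin g]\le\tfrac18+\delta\le\tfrac14,\qquad \Pr[y\in g]\le\tfrac{B}{2B+1}+\delta\le\tfrac58.$$

Let $U$ be the event that $x$ is not among the examples. On $U$, exchanging the roles of $x$ and $y$, with $x$ moved into $D$ and $y$ into $A$, preserves probabilities and leaves the examples unchanged. Hence

$$\tfrac14\ge\Pr[U,\ x\notin g]=\Pr[U,\ y\notin g]\ge1-\frac{8\varepsilon m}{|A|}-\tfrac58.$$

So $m\ge|A|/(64\varepsilon)$. □

**Claim 2:** $m_B(G,\varepsilon,1/8)\le\lceil8s/((B+1)\varepsilon)\rceil$.

**Proof:** Omit one uniformly random point from each block that contains no example, and accept everything else. The budget is respected. If the blocks have masses $p_i$ under the distribution of the examples, the expected error is at most

$$\sum_i\frac{p_i(1-p_i)^m}{B+1}\le\frac{s}{(B+1)m}.$$

Now apply Markov's inequality. □

The learners in (Natarajan, 1986) are proper. To cover these, say that $F$ is *$B$-well-ordered* if, for every nonempty consistent $S$, some member of $F_S$ is safe for $S$.

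**Theorem 4:** Let $B(n)$ be polynomially bounded. A boolean family is polynomially learnable with budget $B(n)$ by a proper learner if and only if every $F_n$ is $B(n)$-well-ordered and $s_{B(n)}(F_n)$ is polynomially bounded.

**Proof:** (only if) The bound on the dimension follows from the Corollary. Let $S$ be nonempty and consistent. Run the learner on the uniform distribution over $S$, with $\varepsilon=1/(2|S|)$ and $\delta=1/(2|F_n|)$. The distribution of its output is the same for all targets containing $S$. By a union bound, some output succeeds for all these targets at once. That output is in $F_n$, contains $S$, and is safe for $S$.

(if) Output a member of $F_n$ that contains the examples and is safe for them. Proposition 3 with $k=1$ bounds $d_{vc}(F_n)$ by a polynomial, and (F1) applies. □

For $B=0$, a safe member of $F_S$ is its least member, so the first condition is Natarajan's well-ordering. His dimension is the least $D$ such that every function is the least one containing some set of at most $D$ points. Proposition 2 gives $D\le s_0$. Conversely, in a well-ordered family the nonempty proper subsets of the points of a $0$-star have distinct least functions. Hence $2^{s_0}-2\le|F_n|\le(2^n+1)^D$. The two dimensions are thus polynomially bounded together, and Theorem 4 at $B=0$ is his theorem.

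## 4. Learning with Many False Positives

In this section $X=\{0,1\}^n$, and the budget may be exponential in $n$. The dimension alone no longer decides polynomial learnability. For instance, the sets of at most $B$ points have $B$-dimension at most one, but for $B$ near $2^{n/2}$ they are too numerous to describe briefly, even approximately.

We therefore let $N_a(F)$ be the least size of a list of sets such that every $f\in F$ is contained in a listed set $f^+$ with $|f^+\setminus f|\le a$. Thus $N_0(F)=|F|$.

**Theorem 5:** Let $0<\gamma\le1$.

(a) For integers $a,b\ge0$ and $B=b+a+\lfloor\gamma a\rfloor$,

$$m_B(F,\varepsilon,\delta)\le\left\lceil\frac{(4/\gamma)\,s_b(F)\ln(N_a(F)+1)+\ln(1/\delta)}{\varepsilon}\right\rceil.$$

(b) For any budget $B$, let $m=m_B(F,\gamma/8,\gamma/8)$ and $B'=\lfloor(1+\gamma)B\rfloor$. Then

$$s_{B'}(F)=O(m+1),\qquad \log N_{B'}(F)=O(n^2(m+1)/\gamma^2).$$

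**Proof:** (a) Fix $f^+$ for each $f$ from a shortest list, and let $F^+$ be the resulting family. Put $b'=b+\lfloor\gamma a\rfloor$. We show that $s_{b'}(F^+)\le4s_b(F)/\gamma$. This is clear when $a=0$, so let $a>0$.

Take a $b'$-star $f_1^+,\dots,f_t^+$ with blocks $D_i$. For each $j$, the blocks other than $D_j$ are disjoint subsets of $f_j^+$, so

$$\sum_{i\ne j}|D_i\setminus f_j|\le a.$$

Keep each index independently with probability $p=\gamma/2$. Define the *loss* of a kept index $i$ as the sum of $|D_i\setminus f_j|$ over the other kept indices $j$. The expected total loss is at most $p^2ta$. Discard the indices whose loss exceeds $\gamma a$. The expected number remaining is at least

$$pt-p^2t/\gamma=\gamma t/4.$$

For each remaining $i$, at least $b+1$ points of $D_i$ lie in all the other remaining $f_j$, and none lies in $f_i$. So the remaining indices give a $b$-star in $F$, and $\gamma t/4\le s_b(F)$.

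Now apply Proposition 1 to $F^+$ with budget $b'$, taking $S$ to be the set of examples. The resulting set contains $S$ and has at most $b'$ points outside $f^+$. It therefore has at most $b'+a=B$ points outside the target $f$. It is one of at most $(N_a(F)+1)^{4s_b(F)/\gamma}$ intersections, so (F1) gives the bound.

(b) Put $\varepsilon=\gamma/8$. We have $1-B/(B'+1)\ge\gamma/2$, so Proposition 4 with $b=B'$ bounds the dimension.

For the covering number we use minimax and voting, as in (Moran and Yehudayoff, 2016). Let $\lambda$ be the distribution of the learner's output when it is given $m$ uniformly random points of $X$. On inconsistent inputs its output may be fixed arbitrarily. Put $K=2^{nm+1}$.

Fix a nonempty $f\in F$. Let $\mathcal N$ be the set of distributions $\nu$ on subsets of $X$ that satisfy $\nu\le K\lambda$ pointwise and are supported on sets $g$ with $|g\setminus f|\le B$. This set is convex and compact. For every distribution $P$ on $f$, the learner's output conditioned on success has a distribution in $\mathcal N$. Indeed, every sequence of examples has uniform probability $2^{-nm}$, and success has probability at least $1/2$. Each successful output has $P(g)\ge1-\varepsilon$. By the minimax theorem, some $\nu\in\mathcal N$ covers every point of $f$ with probability at least $1-\varepsilon$.

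Draw $k=\lceil(n+1)/(2\varepsilon^2)\rceil$ sets independently from $\nu$. Let $V$ consist of the points lying in at least $(1-2\varepsilon)k$ of them. Counting incidences gives

$$|V\setminus f|\le B/(1-2\varepsilon)\le(1+\gamma)B.$$

By Hoeffding's inequality, $V$ contains $f$ except with probability $2^ne^{-(n+1)}<1/2$.

If the $k$ sets are drawn from $\lambda$ instead, then $V$ has both properties with probability at least $K^{-k}/2$. This experiment does not depend on $f$. Repeat it $2^{n+1}K^k$ times. Each nonempty $f$ is left without a suitable $V$ with probability at most $e^{-2^n}$, and there are at most $2^{2^n}$ functions. Adding the empty set to the list, we get $N_{B'}(F)\le2^{n+1}K^k+1$. □

**Corollary:** For any function $B(n)$, a boolean family is polynomially learnable with some budget $O(B(n))$ if and only if $s_{a(n)}(F_n)$ and $\log N_{a(n)}(F_n)$ are polynomially bounded for some $a(n)=O(B(n))$. Here the implied constants may depend on the family.

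(Natarajan, 1986) shows that bounded DNF is not learnable with one-sided error, and recovers learnability by taking the distribution to be uniform. We can now say how many false positives it needs when the distribution is arbitrary.

**Example 2:** Fix $k\ge1$, let $F_n$ be the $k$-DNF functions, and put $R=2^n/(B+1)$. The blocks of a star are disjoint, so $s_B(F_n)\le R$. Also $\log|F_n|$ is polynomial in $n$. Theorem 5(a) with $a=0$ gives a number of examples polynomial in $n$, $R$, $1/\varepsilon$ and $\log(1/\delta)$.

Conversely, let $R\ge12$. Partition the cube into subcubes whose size is the least power of two exceeding $2B$. There are at least $R/4$ of them. Their complements are disjunctions of literals, and form a $2B$-star. Proposition 4 then requires $cR$ examples at $\varepsilon=\delta=1/8$.

Hence $k$-DNF is polynomially learnable with budget $B(n)$ exactly when $2^n/(B(n)+1)$ is polynomially bounded. □

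## 5. Learning with Two-Sided Error

We return to a countable domain and charge false positives by their probability. A family is *properly learnable with two-sided error* if, for all $\varepsilon$ and $\delta$, there is a proper learner, using a bounded number of positive examples, whose output satisfies $P(f\triangle g)\le\varepsilon$ with probability at least $1-\delta$ for every $f$ and $P$.

For a consistent set $S$, let $M(S)$ be the intersection of the members of $F_S$. The main theorem of (Ben-David, Mansouri, Mehrotra and Zampetakis, 2026) states that $F$ is learnable in this sense if and only if $d_{vc}(F)$ is finite and the following condition holds.

(U) For every $\eta>0$ there is an integer $L$ such that, for every nonempty finite consistent $S$, some list of $L$ members of $F_S$ covers each point outside $M(S)$ at most $\eta L$ times.

Lists may contain repetitions. Those authors also show that random bits can be necessary, and (Ben-David, Mansouri and Mehrotra, 2026) study the deterministic case further. We keep their method of choosing the output from a list, and their use of the dual family to shorten it. We show that the dual dimension is at most $d_{vc}(F)+1$, where the general bound is exponential. We also show that the overlap of a list can be bounded independently of its length.

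**Proposition 5:** If $F$ satisfies (U) and $d_{vc}(F)=d$, then $s_0(F)\le d+1$. Moreover, the dual family, consisting of the sets $\{h\in F:x\in h\}$ for $x\in X$, has Vapnik-Chervonenkis dimension at most $d+1$.

**Proof:** Let $W$ be the set of points of a $0$-star of size $t\ge2$. Every nonempty proper subset $S$ of $W$ is consistent and has $M(S)\cap W=S$. Apply (U) with $\eta=1/t$. Since $|W\setminus S|<t$, some $h$ in the list has $h\cap W=S$. Consequently $W\setminus\{x\}$ is shattered for any $x\in W$, its empty subset being obtained from $S=\{x\}$. Hence $t\le d+1$.

If $k$ functions are shattered by the dual family, then each omits a point that all the others contain. They form a $0$-star, so $k\le d+1$. □

**Proposition 6:** Let $F$ satisfy (U), with $d_{vc}(F)=d$ finite. For every nonempty finite consistent $S$ and every $L$, some list of $L$ members of $F_S$ covers each point outside $M(S)$ at most $3(d+1)$ times.

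**Proof:** Put $k=d+1$ and let $N$ be large. Take a list from (U) with $\eta=N^{-1/3}$, and draw $N$ of its entries independently and uniformly. Apply (F3) to the dual family with $\alpha=N^{-1/3}$. The failure probability $4(2N+1)^k\exp(-N^{1/3}/8)$ tends to zero. So for large $N$ there are $h_1,\dots,h_N\in F_S$ that cover each point outside $M(S)$ at most $2N^{2/3}$ times.

By (F2), these points determine at most $(N+1)^k$ distinct index sets $\{i:x\in h_i\}$. Draw $L$ indices independently and uniformly from $\{1,\dots,N\}$. The probability that one of the index sets receives $3k+1$ or more of the draws is at most

$$(N+1)^k\big(2LN^{-1/3}\big)^{3k+1}.$$

For fixed $L$ and $k$ this tends to zero as $N$ grows. Some outcome therefore gives the required list. □

**Theorem 6:** Let $F$ be properly learnable with two-sided error, and let $d=d_{vc}(F)$.

(a) There is a proper learner for $F$ that uses $O((d+\ln(1/\delta))/\varepsilon)$ examples and at most $\log_2((d+1)/(\varepsilon\delta))+5$ fair random bits.

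(b) If $d\ge3$ and $\varepsilon,\delta\le1/8$, every learner for $F$ needs $c(d+\ln(1/\delta))/\varepsilon$ examples.

(c) For every $d\ge1$ there is such a family for which every proper learner needs at least $\log_2(d/(\varepsilon\delta))-1$ fair random bits, however many examples it uses.

**Proof:** (a) By Proposition 5, $s_0(F)\le d+1$. Draw as many examples as Algorithm 1 uses with budget zero and parameters $\varepsilon/2$ and $\delta/2$, and let $S$ be the set of examples. The output of that algorithm is contained in $M(S)$. So $P(f\setminus M(S))\le\varepsilon/2$ with probability at least $1-\delta/2$.

Put $r=\lceil\log_2(12(d+1)/(\varepsilon\delta))\rceil$. Use $r$ bits to choose $g$ uniformly from a list of length $2^r$ given by Proposition 6. Then $g$ contains $M(S)$. Every point outside $f$ is outside $M(S)$. Hence, given $S$, the expectation of $P(g\setminus f)$ is at most $3(d+1)/2^r\le\varepsilon\delta/4$. By Markov's inequality, $P(g\setminus f)$ exceeds $\varepsilon/2$ with probability at most $\delta/2$.

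(b) Let $P$ be supported in $f$, and let $x\notin f$. Moving half the mass to $x$ leaves the distribution of the examples unchanged. So the learner omits $x$ with probability at least $1-\delta$. This is the only use of the budget in the proof of Proposition 4 when $b=B=0$. A shattered set of $d$ points gives a $0$-star of size $d$, and the bound follows.

(c) Let $X=\mathbb Q^{d+1}$, and let $F$ be the family of hyperplanes through the origin. A shattered set is linearly independent and lies in a hyperplane, and any $d$ independent vectors are shattered. So $d_{vc}(F)=d$.

To verify (U), let $S$ be consistent, and let $\varphi_0,\dots,\varphi_e$ be a basis for the linear forms vanishing on $S$. Here $0\le e\le d$. List the kernels of $\sum_it^i\varphi_i$ for $t=1,\dots,L$. A point $x$ outside $M(S)$ is outside the span of $S$, so $\sum_it^i\varphi_i(x)$ is a nonzero polynomial in $t$. Thus $x$ is covered at most $d$ times, and $L=\lceil d/\eta\rceil$ suffices. The family is therefore properly learnable.

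Now consider a proper learner that uses at most $r$ bits. When every example is the origin, the $2^r$ equally likely bit strings determine $2^r$ outputs, not necessarily distinct. Put $J=\lceil1/\varepsilon\rceil-1$, so that $J\ge1/(2\varepsilon)$ and $J\varepsilon<1$. Take $\min(2^r,dJ)$ of the strings, and divide them into at most $J$ groups of at most $d$.

The hyperplanes output by each group have a nonzero point in common. Choose one such point per group, and choose a target hyperplane that avoids these finitely many points. Give each of them mass slightly greater than $\varepsilon$, and give the remaining positive mass to the origin. Every example is then the origin, and the learner fails on all the chosen strings. Hence $\min(1,dJ/2^r)\le\delta$, which gives $2^r\ge d/(2\varepsilon\delta)$. □

## 6. Conclusion

We identified the families that can be learned from positive examples with any prescribed number of false positives, and gave a bound on the number of examples that is optimal in terms of the budget and the dimension. For exponential budgets, the dimension and a covering number determine what is possible to within a constant factor in the budget. For proper learning with two-sided error, we determined the number of examples and the worst-case number of random bits.

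When $B$ grows, our upper and lower bounds for an individual family differ by a factor of order $(B+1)^2$. Example 1 shows that closing this gap requires a finer invariant than $s_B$. We have not addressed running time.
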